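# Optimal Label-Private Release of Class Ratios with Many Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the least L1 distortion with which the class ratios of a set can be published under (ε, δ)-differential privacy for the change of one label. We fix ε and δ and let the number of classes and the per-class counts grow. In this limit we prove matching upper and lower bounds over all mechanisms, including those with correlated or data-dependent noise.

Our main result identifies the exact form of the optimal noise for every ε > 0 and all sufficiently small δ > 0. The noise decays geometrically at a rate close to ε/2, switches abruptly to a rate close to 3ε/2, and finally stops. We locate both transitions to within a bounded number of counts. In particular, truncated geometric noise is not optimal.

In the same limit, independent noise is within two counts per class of optimal for all privacy parameters, and for ε = 0 the optimum is 4/(9δ) counts per class up to an additive δ/2. At ε = δ = 0.05, the default setting for the scaled Dirichlet mechanism of Iyer, Nath and Sarawagi, no mechanism improves on calibrated independent Gaussian noise by more than 7% in this limit.

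## 1. INTRODUCTION

A class ratio estimator can be trained on sets of instances for which only the label proportions are known. When the labels are sensitive, the owner of each set must perturb these proportions before publishing them, and the perturbation enters the error bound of the estimator.

Iyer, Nath and Sarawagi [11] proposed sampling the published proportions from a Dirichlet distribution whose scale is tuned to the data. In their experiments this distorts less than Laplace or Gaussian noise, and the advantage grows with the number of classes. They attribute the advantage to the fact that the competing mechanisms perturb the classes independently.

This raises two questions. How small can the distortion be when there are many classes? How much of that accuracy requires dependent noise?

The known optimality results do not answer them. The exact solution of [13] is for δ = 0. The sharp results of [1, 6] concern a single number. The multidimensional bounds of [7] use a different neighbor relation and leave constant-factor gaps when both ε and δ are positive. The difficulty is that a label change moves two counts in opposite directions, and the two moves share one δ budget.

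All our optimality statements concern the limit of many classes and large counts, taken with (ε, δ) fixed. Our contributions are:

1. We reduce the optimization over all mechanisms to an optimization over distributions on the integers, with explicit convergence rates. The lower bound holds near every histogram with large counts, however skewed.
2. For every ε > 0 and all sufficiently small δ, we find the exact form of every solution of the reduced problem. It uses truncated geometric laws with two decay rates on each side. An explicit independent noise is optimal up to O(δ² ln³(1/δ)) per class.
3. For all ε ≥ 0 and 0 < δ < 1, we show that dependence saves at most two counts per class. This is a vanishing fraction of the distortion as ε, δ → 0.
4. We give a closed-form lower bound, which is attained up to δ/2 when ε = 0 and up to 7% at the default parameters of [11].

Section 2 states the results and proves the reduction. Section 3 derives the optimal noise. Section 4 compares it with independent noise and existing mechanisms. Sections 5 and 6 discuss earlier work and what remains open.

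## 2. PUBLISHING CLASS RATIOS

### 2.1 Problem statement

A set has $m$ instances in $c\ge2$ classes, with count vector $\eta$. Count vectors are neighbors if they differ by $e_j-e_i$ for some $i\ne j$. A mechanism $g$ maps $\eta$ to a random point of the probability simplex. It is (ε, δ)-differentially private (DP) if

$$P[g(\eta)\in S]\le e^\epsilon P[g(\eta')\in S]+\delta$$

for all events $S$ and all neighbors $\eta,\eta'$. Its distortion per class is

$$\operatorname{dist}(g,\eta)=\frac1c\,\mathbb E\|m\,g(\eta)-\eta\|_1 .$$

Multiplying by $c/m$ gives the distortion measure of [11].

### 2.2 Existing mechanisms

For ε > 0, write $q=e^{-\epsilon/2}$. The integer version of the Laplace mechanism [8] adds to each count an independent sample of the geometric law $f_0(k)\propto q^{|k|}$. It is (ε, 0)-DP, and the mean absolute noise is

$$C_0=\frac{2q}{1-q^2}.$$

The usual ways to exploit δ > 0 are to truncate this noise or to use Gaussian noise. The mechanism of [11] instead outputs a sample of $\mathrm{Dir}(\sigma\eta)$, with $\sigma$ chosen from $\eta$. Our lower bounds cover every such tuning for which the resulting mechanism is DP.

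### 2.3 Our mechanism

By a *law* we mean a probability mass function on $\mathbb Z$ with finite first moment. For $Z\sim f$, define

$$h_f(k,l)=f(k)f(l+1)-e^\epsilon f(k+1)f(l),\qquad H(f)=\sum_{k,l}h_f(k,l)_+,$$

$$C(f)=2\max(\mathbb EZ_+,\mathbb EZ_-)=\mathbb E|Z|+|\mathbb EZ|.$$

Here $x_\pm=\max(\pm x,0)$. Comparing the output probabilities in the two classes affected by a label change shows that $H(f)$ is the least δ for which independent noise from $f$ is (ε, δ)-DP.

A *mixture* is a random law with countably many possible values. Our mechanism draws one law $f$ from a mixture and adds independent samples of $f$ to the counts. It replaces negative entries by zero and normalizes, returning any point of the simplex if all entries are zero. It is (ε, 𝔼H(f))-DP. We choose the mixture to attain

$$D(\epsilon,\delta)=\min\{\mathbb E\,C(f):\ \mathbb E\,H(f)\le\delta\}.\tag{1}$$

The problem is feasible if ε + δ > 0, using $f_0$ or a wide uniform law. To see that the minimum is attained, note that three laws suffice by Carathéodory's theorem. The sublevel sets of $C$ are compact in $\ell_1$, and $H$ is continuous and bounded. So we may pass to the limit along a minimizing sequence, dropping components whose weights vanish.

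The same argument shows that $D$ is lower semicontinuous in δ. It is also convex and nonincreasing in δ.

We will also use an explicit symmetric law $f_\delta$, for ε > 0 and small δ. Define $t_0,t_1\in(0,1)$ and $\gamma>0$ by

$$t_0+t_1=1,\qquad t_0^2-t_1^2/q^2=\delta,\qquad \gamma=qt_0-t_1 .$$

Take δ small enough that $t_1\ge q^3t_0$, and set

$$t_{k+1}=\max(qt_k-\gamma,\ q^3t_k),\qquad f_\delta(k)=t_{|k|}-t_{|k|+1}.\tag{2}$$

For a law $f$, let $F$ be its distribution function. For $k\ge0$, write its tails and ratios as

$$T_k=P[Z\ge k],\quad T'_k=P[Z\le-k],\quad r_k=\frac{f(k+1)}{f(k)},\quad r'_k=\frac{f(-k-1)}{f(-k)}.$$

A law is *log-concave* if its support is an interval on which $f(k+1)/f(k)$ is nonincreasing. Summing $h_f(k,l)$ over $k\ge0>l$ gives, for every law,

$$H(f)\ge T_0T_0'-e^\epsilon T_1T_1'.\tag{3}$$

### 2.4 Main results

**THEOREM 1.** *Fix ε ≥ 0 and 0 < δ < 1. The following hold with constants depending only on (ε, δ).*

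*(a) With a suitable optimal mixture, our mechanism has distortion at most $D(\epsilon,\delta)+O(c^{-1/2})$ at every $\eta$.*

*(b) Suppose all entries of $\eta^0$ are at least an integer $B\ge1$. For every (ε, δ)-DP mechanism, the distortion averaged over the count vectors $\eta$ with $\|\eta-\eta^0\|_\infty\le B$ is at least $D(\epsilon,\delta)-O(c^{-1/4}+1/B)$.*

Thus the minimax distortion tends to $D(\epsilon,\delta)$ as $c\to\infty$ and $m/c\to\infty$. Our main theorem describes the solutions of (1).

**THEOREM 2.** *Fix ε > 0 and put $K=(2/\epsilon)\ln(1/\delta)$. There is $\delta_0(\epsilon)>0$ such that the following hold for $0<\delta<\delta_0(\epsilon)$, with constants depending only on ε.*

*(a) Every law with positive weight in an optimal mixture is log-concave, has mean zero, and has finite support $\{-N_-,\dots,N_+\}$. Its ratios satisfy*

$$r_k=\begin{cases}a,&0\le k<K_+,\\ q^2a,&K_+<k\le N_+-2,\end{cases}\qquad r'_k=\begin{cases}b,&0\le k<K_-,\\ q^2b,&K_-<k\le N_--2,\end{cases}$$

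*where $ab=q^2$ and*

$$a=q+O(K\delta),\qquad K_\pm=K+O(1),\qquad N_\pm=\frac{(1+q)^2}{q}K+O(1).$$

*(b) The explicit law has $H(f_\delta)=\delta$ and $0\le C(f_\delta)-D(\epsilon,\delta)=O(K^3\delta^2)$. Moreover,*

$$D(\epsilon,\delta)=C_0-\frac{q(1+q)}{1-q}\,K\delta+O(\delta).$$

The next two results do not require δ to be small.

**THEOREM 3.** *For all ε ≥ 0 and 0 < δ < 1, some single log-concave law has $H(f)\le\delta$ and $C(f)\le D(\epsilon,\delta)+2$.*

**THEOREM 4.** *For all ε ≥ 0 and 0 < δ < 1,*

$$D(\epsilon,\delta)\ge\frac4{9\tau}-\frac\tau2,\qquad\text{where }\ \tau=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}.$$

*Also $D(0,\delta)\le4/(9\delta)$, by a mixture of triangular laws.*

#### 2.4.1 Properties of the optimum

The rate 3ε/2 arises because a label change raises one count and lowers another. If both noises have the same sign, their log-likelihood ratios partly cancel. One may then be as large as 3ε/2 while the other is ε/2, and the total stays within ε. A tail with rate 3ε/2 therefore consumes δ only when the other noise lies on the opposite side. A hard cutoff consumes δ whatever the other noise is.

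A cutoff still pays off far enough out, where moving mass inward saves more. Theorem 2 places it at $4\cosh^2(\epsilon/4)$ times the position of the first transition, up to a bounded error.

Theorem 4 shows that $D\to\infty$ as ε, δ → 0. By Theorem 3, independent noise is then optimal up to a factor $1+O(\epsilon+\delta)$, whatever the ratio δ/ε.

#### 2.4.2 Proof of Theorem 1

Lemma 1 lets us use log-concave laws, and Lemma 2 bounds the cost of normalization. For the lower bound, Lemma 3 converts an arbitrary mechanism into an exchangeable noise vector, and Lemma 4 extracts a mixture from that vector.

The first step is an asymmetric form of the canonical noise construction of [2, 1], which uses the trade-off functions of [5]. Call $G:[0,1]\to[0,1]$ a *curve* if it is continuous, convex and nondecreasing, with $G(u)<u$ on $(0,1)$. Put

$$\mathcal H(G)=\int_0^1\!\!\int_0^1\big(G'(u)-e^\epsilon G'(v)\big)_+\,du\,dv+1-G(1).\tag{4}$$

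The *orbit* of $G$ from a starting value $F(0)$ is defined by

$$F(k-1)=G(F(k))\quad(k\le0),\qquad F(k)=\max\{u:G(u)\le F(k-1)\}\quad(k\ge1).$$

**LEMMA 1.** *(a) If an orbit of $G$ is a distribution function, its law $f$ is log-concave and $H(f)\le\mathcal H(G)$.*

*(b) Every law $f$ has a curve $G_f$ with $\mathcal H(G_f)=H(f)$. The orbit $F^*$ of $G_f$ from $F(0)$ satisfies $F^*(k)\le F(k)$ for $k\le0$ and $F^*(k)\ge F(k)$ for $k\ge0$. Hence it defines a log-concave law $f^*$ for which $H$, $\mathbb EZ_+$ and $\mathbb EZ_-$ are no larger than for $f$.*

PROOF. (a) Complete the graph of $G$ by a vertical segment ending at $(1,1)$. The points $(F(k),F(k-1))$ lie in order on this convex arc. The successive chords $(f(k+1),f(k))$ thus have nondecreasing slopes, which gives log-concavity.

The quantity $h_f(k,l)$ is bilinear in chords $k$ and $l$, and each chord is an integral of tangent vectors. Moving the positive part inside the integrals gives the bound (4). The vertical segment contributes $1-G(1)$.

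(b) Let

$$G_f(u)=\min\Big\{\sum_k\psi_kf(k):\ \sum_k\psi_kf(k+1)=u,\ 0\le\psi_k\le1\Big\}.$$

By the Neyman–Pearson lemma, $G_f'$ is the increasing rearrangement of $f(k)/f(k+1)$ under the weights $f(k+1)$. Also $1-G_f(1)=\sum_{k:f(k+1)=0}f(k)$. Hence $\mathcal H(G_f)=H(f)$.

Taking $\psi_k=\mathbf 1[k<j]$ gives $G_f(F(j))\le F(j-1)$. So the nonnegative concave function $u-G_f(u)$ is not identically zero, and $G_f$ is a curve. The comparisons with $F^*$ follow from the same inequality by induction in both directions. □

**LEMMA 2.** *If the added noise is $Z_1,\dots,Z_c$, our mechanism satisfies*

$$\|mg(\eta)-\eta\|_1\le2\max\Big(\sum_i(Z_i)_+,\sum_i(Z_i)_-\Big).$$

PROOF. Let $x=mg(\eta)$ and $y=(\eta+Z)_+$. Either $x\le y$ or $x\ge y$ coordinatewise. In the first case $(x-\eta)_+\le Z_+$, and in the second $(x-\eta)_-\le Z_-$. Since $x-\eta$ sums to zero, its norm is twice the sum of either part. □

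**LEMMA 3.** *In the setting of Theorem 1(b), there is an exchangeable $Z\in\mathbb Z^c$ with sum zero such that $\mathbb E\|Z\|_1/c$ is the average distortion, and*

$$\mathbb E\psi(Z)\le e^\epsilon\,\mathbb E\psi(Z+e_2-e_1)+\delta+1/B\quad\text{for all }\psi:\mathbb Z^c\to[0,1].\tag{5}$$

PROOF. Let $S_i$ be the partial sums of $mg(\eta)$, and let $U$ be uniform on $[0,1)$. Round coordinate $i$ to $\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor$. This is an unbiased rounding to an adjacent integer. It preserves the total, the privacy guarantee and the expected distance to the integer $\eta_i$.

Draw $\eta$ uniformly from the given set of count vectors, and let $Z$ be the rounded output minus $\eta$. Each $\eta_i-\eta^0_i$ is symmetric and unimodal on $\{-B,\dots,B\}$, because its mass function is proportional to a convolution of symmetric uniform laws. So $\eta+e_j-e_i$ leaves the set with probability at most $2/(2B+1)\le1/B$.

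For all other $\eta$, apply the DP inequality and average. This proves (5) with any $e_j-e_i$ in place of $e_2-e_1$. Finally, permute the coordinates of $Z$ uniformly at random. □

**LEMMA 4.** *Let $f$ be the empirical law of the coordinates of this $Z$. Then $C(f)=\|Z\|_1/c$ and*

$$\mathbb EH(f)\le\delta+1/B+O\big((1+\mathbb EC(f))\,c^{-1/4}\big).$$

PROOF. The first claim holds because $f$ has mean zero. Let $\tilde f$ be $f$ with the masses $1/c$ at $Z_1$ and at $Z_2$ removed. Define

$$\phi_f(k,l)=\min\big(1,c^{3/4}h_f(k,l)_+\big)\,\mathbf 1\big[|k|,|l+1|\le c^{1/4}\big],$$

and define $\phi_{\tilde f}$ by the same formula.

Apply (5) to $\psi(Z)=\phi_{\tilde f}(Z_1,Z_2-1)$. The shift does not change $\tilde f$, and $|\phi_f-\phi_{\tilde f}|=O(c^{-1/4})$. Given $f$, the pair $(Z_1,Z_2)$ is sampled without replacement, so its law is within total variation $1/c$ of $f\otimes f$. Therefore

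$$\mathbb E\sum_{k,l}\phi_f(k,l)h_f(k,l)\le\delta+1/B+O(c^{-1/4}).$$

Each of the $O(c^{1/2})$ pairs inside the window has $(h_f)_+-\phi_fh_f\le c^{-3/4}$. By Markov's inequality, the pairs outside contribute at most $2C(f)c^{-1/4}$ to $H(f)$. □

By Lemma 1, some optimal mixture consists of finitely many log-concave laws. These have finite variance, so Lemma 2 gives part (a) of Theorem 1.

For part (b), we may assume that the average distortion $\mathbb EC(f)$ is at most $D(\epsilon,\delta)$. Lemma 4 then bounds it below by $D(\epsilon,\delta+1/B+O(c^{-1/4}))$. Convexity of $D$ in δ completes the proof. □

## 3. THE OPTIMAL NOISE FOR SMALL δ

This section proves Theorem 2. We fix ε > 0 and study minimizers of

$$\Lambda(f)=C(f)+\lambda H(f)$$

for large λ. We first show that a minimizer is exponentially close to $f_0$. Its optimality conditions then reduce to a scalar recursion, whose solution forces the ratios to take exactly the stated values.

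### 3.1 Geometric laws and the explicit law

For $a,b\in(0,1)$ with $ab=q^2$, let $f_{a,b}$ be the law with $r_k=a$ and $r'_k=b$ for all $k$. Its mean is $(a-b)/((1-a)(1-b))$, and its mean absolute value is

$$A_{a,b}=\frac{1-q^2}{(1-q)^2-(\sqrt a-\sqrt b)^2}-\frac{1+q^2}{1-q^2}\ \ge\ C_0+\Omega((a-q)^2).\tag{6}$$

For any law $f$ and $k\ge0$, put

$$d_k=f(k+1)-af(k),\qquad w_k=\frac{k+(1-a)^{-1}-A_{a,b}}{1-a}.$$

Define $d'_k,w'_k$ in the same way from the reflection of $f$, with $b$ in place of $a$. Then

$$\mathbb E|Z|-A_{a,b}=\sum_{k\ge0}(w_kd_k+w'_kd'_k).\tag{7}$$

Indeed, the coefficients of $f(k)$ agree for $k\ne0$, since $w_{k-1}-aw_k=k-A_{a,b}$ and likewise for $w'$. The coefficients of $f(0)$ then agree because both sides vanish at $f_{a,b}$.

At $a=b=q$ the weights are

$$w^0_k=\frac{k+1/(1+q)}{1-q}.$$

So $w_k,w_k'=\Theta(k+1)$ when $a$ is near $q$.

**LEMMA 5.** *For small δ, $H(f_\delta)=\delta$ and $C(f_\delta)=C_0-\frac{q(1+q)}{1-q}K\delta+O(\delta)$.*

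PROOF. Each $r_k$ is a difference quotient of the map in (2), so it lies in $[q^3,q]$. Hence $h_{f_\delta}(k,l)\ge0$ for $k\ge0>l$, and $h_{f_\delta}(k,l)\le0$ otherwise. Thus (3) is an equality and $H(f_\delta)=\delta$.

Apply (7) with $a=b=q$. We have $-q^k\le d_k\le0$ and

$$-\sum_kd_k=\gamma=q(1+q)\delta/2+O(\delta^2).$$

While the first branch of (2) applies, $t_k=q^k(t_0+\frac\gamma{1-q})-\frac\gamma{1-q}$. Since $q^K=\delta$, it follows that $d_k=0$ for $k\le K-O(1)$. Hence $\sum_k|k-K||d_k|=O(\delta)$, and (7) gives the claim. □

**LEMMA 6.** *If $H(f)=0$, then $\mathbb E|Z|\ge C_0$, with equality only for $f_0$.*

PROOF. Such a law has full support, and all its ratios $f(k+1)/f(k)$ lie in $[a,a/q^2]$, where $a$ is their infimum. Summability gives $a<1$ and $b:=q^2/a<1$.

Translate $f$ to have median zero, which does not increase $\mathbb E|Z|$. Then

$$\mathbb E|Z|\ge\frac{T_1}{1-a}+\frac{T_1'}{1-b},\qquad T_1\ge a(1-T'_1),\quad T_1'\ge b(1-T_1),\quad T_1,T_1'\le\tfrac12 .$$

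Minimize this linear function over the polygon. At a vertex with a coordinate equal to $1/2$, its value is at least

$$\frac12+\frac12\sum_{n\ge1}(a^n+b^n)\ge\frac{1+q}{2(1-q)}>C_0 .$$

The only other possible vertex consists of the tails of $f_{a,b}$ and has value $A_{a,b}$. By (6), equality with $C_0$ forces $a=b=q$ and exactly geometric tails. Nontrivial translates of $f_0$ have larger $\mathbb E|Z|$. □

### 3.2 Minimizers are close to geometric

In Sections 3.2 and 3.3, $f$ is a log-concave minimizer of Λ and $\lambda\to\infty$. All estimates are uniform in $f$ and in the indices. We call a quantity *negligible* if it is $O(e^{-\Omega(\lambda)})$. Put $q_1=(1+q)/2$.

**LEMMA 7.** *For large λ, $f(k)\le q_1^{|k|}f(0)$ for all $k$, and both $H(f)$ and $\|f-f_0\|_1$ are negligible.*

PROOF. We have $\Lambda(f)\le\Lambda(f_0)=C_0$. By compactness and Lemma 6, $f\to f_0$ in $\ell_1$. So $r_k,r_k'\to q$ for each fixed $k$, and log-concavity gives the tail bound.

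Fix $M$ such that $\sum_{k>M}w_kq_1^k\le w_0/2$ for all $a$ near $q$. In this proof take

$$\theta=\sqrt{r_Mr'_M}/q,\qquad a=r_M/\theta,\qquad b=r_M'/\theta .$$

For $k\ge0$ let

$$v_k=\big(af(k)/\theta-f(k+1)\big)_+=\frac{q^2\,h_f(k,-M-1)_+}{f(-M-1)}.$$

Write $H=H(f)$. Then $\sum v_k=O(H)$ and $v_k\le q_1^k$. Splitting the sum at a multiple of $\ln(e/H)$ gives $\sum w_kv_k=O(H\ln(e/H))$, read as zero if $H=0$.

We claim that

$$(d_k)_-\le v_k+\mathbf 1[k>M]\,q_1^k(d_0)_+ .$$

This is immediate if $\theta\le1$. If $\theta>1$, log-concavity gives $d_k\ge a(\theta-1)f(k)\ge0$ for $k\le M$. For $k>M$ we then have

$$-d_k\le v_k+a(1-1/\theta)f(k)\le v_k+d_0f(k)/f(0),$$

which proves the claim.

The same estimates hold on the left. By (6) and (7),

$$0\ge\Lambda(f)-C_0\ge\lambda H-O(H\ln(e/H))+\Omega((a-q)^2)+\frac12\sum_k\big(w_k(d_k)_++w_k'(d_k')_+\big).$$

Thus either $H=0$ or $\lambda=O(\ln(e/H))$, so $H$ is negligible. It follows that $a-q$ and $\sum(|d_k|+|d'_k|)$ are negligible too.

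Finally, $f(k)-a^kf(0)=\sum_{0\le j<k}a^{k-1-j}d_j$ for $k\ge0$, and similarly on the left. So $f$ is at negligible distance from a multiple of $f_{a,b}$, and hence from $f_0$. □

### 3.3 The optimality conditions

For $\phi:\mathbb Z^2\to[0,1]$, define

$$X_j=\sum_l\big[\phi(j,l)-q^{-2}\phi(l,j)\big]f(l+1),\qquad Y_j=\sum_l\big[q^{-2}\phi(j,l)-\phi(l,j)\big]f(l).$$

The derivative of $\sum\phi\,h_f$ with respect to $f(k)$ is $X_k-Y_{k-1}$.

**LEMMA 8.** *There are a negligible number ν and a function φ, with $\phi=1$ where $h_f>0$ and $\phi=0$ where $h_f<0$, such that*

$$s_k:=|k|+\nu k+\lambda(X_k-Y_{k-1})\ \ge\ \mu:=C(f)+2\lambda H(f)\tag{8}$$

*for all $k$, with equality on the support of $f$. Moreover, $\mu=C_0+o(1)$, the mean of $f$ is zero, and $|k|=O(\lambda)$ on its support.*

PROOF. Let $\mathcal K$ be the set of pairs $(\nu,\phi)$ with $|\nu|\le1$, $\nu\,\mathbb EZ=|\mathbb EZ|$, and φ satisfying the stated sign conditions. This set is convex, and it is compact in the product topology. By homogeneity, $\sum s_kf(k)=\mu$ throughout $\mathcal K$.

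For a finitely supported law $\tilde f$, dominated convergence shows that the right derivative of $\Lambda((1-t)f+t\tilde f)$ at zero is

$$\max_{\mathcal K}\sum_k s_k\tilde f(k)-\mu .$$

This derivative is nonnegative. The sum is continuous and affine in each of $(\nu,\phi)$ and $\tilde f$. For such a function on a product of convex sets, one of them compact, the minimax theorem [14] allows the maximum and infimum to be exchanged. So a single pair satisfies (8) for all $k$. Equality on the support follows from $\sum s_kf(k)=\mu$.

Multiply these equalities by $kf(k)$ and sum:

$$\mathbb E[Z|Z|]+\nu\,\mathbb EZ^2+\lambda\sum_{k,l}(k+l+1)h_f(k,l)_+=\mu\,\mathbb EZ .$$

By Lemma 7, Cauchy–Schwarz and the symmetry of $f_0$, every term other than $\nu\,\mathbb EZ^2$ is negligible. Since $\mathbb EZ^2=\Omega(1)$, so is ν. In particular $|\nu|<1$, which forces $\mathbb EZ=0$.

Lemma 7 gives the estimate for μ. The support bound follows from equality in (8), because $X$ and $Y$ are bounded. □

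Let $N=N_+$ be the right end of the support. Put $p=\lambda/(1+q)$, so that $\lambda F(0)=p+o(1)$. For $0\le j\le N$, define

$$z_j=\lambda\sum_l\phi(j,l)f(l+1)=\alpha_j+\beta_j\in[0,\lambda],$$

where $\alpha_j$ collects the terms with $l<0$ and $\beta_j$ those with $l\ge0$.

**LEMMA 9.** *We have $N=\lambda(q^{-2}-1)+O(1)$, $z_0=\Omega(1)$ and $z_k=O(k+1)$. There is an integer $K_+=\lambda\frac{1-q}{q(1+q)}+O(1)$ such that*

$$z_k\le p-q^3/4\quad(0\le k<K_+),\qquad p+q^3/4\le z_k\le\lambda-q^3/2\quad(K_+<k\le N-2).$$

PROOF. *Deriving the recursion.* Let $0\le j\le N$. If $\phi(l,j)>0$, then $f(l+1)\le q^2r_0f(l)$. Since $f_0(l+1)\ge qf_0(l)$ for all $l$, Lemma 7 shows that such $l$ have negligible total mass. So the terms $\phi(l,j)$ can be dropped from $X_j$ and $Y_j$ with negligible error.

Up to negligible total error, we also have $f(l)=qf(l+1)$ for $l<0$ and $f(l)=f(l+1)/q$ for $l\ge0$. Hence

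$$\lambda X_j=z_j+o(1),\qquad \lambda Y_j=\alpha_j/q+\beta_j/q^3+o(1).$$

If $\beta_j>0$, then $r_j\le q^2r_l\le q^2r_0$ for some $l\ge0$. For every $l'<0$ this gives $h_f(j,l')\ge f(j)f(l'+1)(1-r_0r_0')$. Thus

$$\beta_j>0\ \Longrightarrow\ r_j\le q^2r_0\ \text{ and }\ \alpha_j=\lambda F(0).\tag{9}$$

It follows that $\lambda Y_j=\Gamma(z_j)+o(1)$, where

$$\Gamma(z)=\max\big(z/q,\ p/q+(z-p)/q^3\big).$$

The equalities in (8) become

$$\Gamma(z_{k-1})=k-C_0+z_k+o(1),\qquad1\le k\le N.\tag{10}$$

*The endpoint.* Since $h_f(N,l)=f(N)f(l+1)$, we have $z_N=\lambda$. Also $\Gamma(\lambda)=\lambda/q^2$. Use (10) at $N$, and (8) at $N+1$ with $X_{N+1}\le1$. These give

$$N-C_0+\lambda+o(1)=\Gamma(z_{N-1})\le\lambda/q^2\le N+1-C_0+\lambda+o(1).$$

This proves the estimate for $N$. Writing $\Delta_k=z_k-z_{k-1}$, it also shows that $0\le\Delta_N=O(1)$.

*The increments.* For $1\le k<N$, (10) gives $\Gamma(z_k)-\Gamma(z_{k-1})=1+\Delta_{k+1}+o(1)$. The slopes of Γ lie in $[q^{-1},q^{-3}]$. By backward induction,

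$$q^3/2\le\Delta_k\le q(2+\Delta_{k+1}),$$

and so $\Delta_k=O(1)$.

*A linear upper bound.* The sequence $u_k=qw_k^0$ satisfies $u_{k-1}/q=k-C_0+u_k$. Hence

$$z_{k-1}-u_{k-1}\le q(z_k-u_k)+o(1),\tag{11}$$

with equality up to $o(1)$ when $z_{k-1}\le p$. Since $u_N=\lambda(1+q)/q+O(1)>z_N$, we obtain $z_k\le u_k+o(1)$ for all $k$.

*The transition.* Choose $K_+$ to minimize $|z_k-p|$. The bounds on the increments give $z_{K_+}=p+O(1)$ and the inequalities displayed in the lemma. Equation (10) at $K_+$ gives $K_+=p(1-q)/q+O(1)$. Finally, equality in (11) for $k\le K_+$ gives

$$z_0=u_0+O(\lambda q^{K_+})+o(1)=u_0+o(1).\qquad\square$$

Reflecting $f$, negating ν, and replacing $\phi(k,l)$ by $\phi(-l-1,-k-1)$ preserves Lemma 8. So Lemma 9 also holds on the left, with integers $N_-,K_-$ and

$$z'_j=\lambda\sum_k\phi(k,-j-1)f(k).$$

The next lemma turns these estimates into exact identities.

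**LEMMA 10.** *For large λ, the numbers $a=r_0$ and $b=r'_0$ satisfy $ab=q^2$, and the ratios of $f$ are as displayed in Theorem 2(a).*

PROOF. Since $z_0=O(1)$, (9) gives $\beta_0=0$. Thus

$$z_0=\lambda\sum_{j\ge0}\phi(0,-j-1)f(-j).$$

The $j$-th term is at most $z_j'f(-j)/f(0)=O((j+1)q_1^j)$, and the total is $\Omega(1)$. So $\phi(0,-j_0-1)>0$ for some $j_0=O(1)$. This means that $r_0r'_{j_0}\le q^2$.

For $0\le k\le\sqrt\lambda$ we have $z_k=O(\sqrt\lambda)<\lambda f(-j_0)$. Hence $\phi(k,-j_0-1)<1$, which means that $r_kr'_{j_0}\ge q^2$. Since $r_k\le r_0$, we conclude that $r_k=a$ in this range and $ar'_{j_0}=q^2$. By reflection, $r'_j=b$ for $0\le j\le\sqrt\lambda$. Therefore $ab=q^2$.

Suppose $r_k<a$ for some $k<K_+$. Then $h_f(k,l)>0$ for every $l<0$ with $f(l+1)>0$. So $z_k\ge\lambda F(0)=p+o(1)$, contradicting Lemma 9.

Now let $K_+<k\le N-2$. Lemma 9 gives $z_k>\lambda F(0)$, so $\beta_k>0$, and (9) gives $r_k\le q^2a$. If this inequality were strict, then $h_f(k,l)>0$ for every $l<K_+$ with $f(l+1)>0$. So $z_k\ge\lambda F(K_+)=\lambda-o(1)$, again contradicting Lemma 9. The left side follows by reflection. □

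### 3.4 Proof of Theorem 2

Let $-\lambda$ be a subgradient of $D(\epsilon,\cdot)$ at δ. This convex function is continuous at zero, and its right derivative there is $-\infty$ by Lemmas 5 and 6. Hence $\lambda\to\infty$ as $\delta\to0$.

Every law satisfies

$$\Lambda(f)\ge D(\epsilon,H(f))+\lambda H(f)\ge D(\epsilon,\delta)+\lambda\delta .$$

So an optimal mixture has $\mathbb EH(f)=\delta$, and each of its laws minimizes Λ.

If $f$ minimizes Λ, so does the log-concave law $f^*$ of Lemma 1, and $C(f^*)=C(f)$. By Lemma 8, $f^*$ has mean zero. Therefore

$$\mathbb E_{f^*}Z_\pm=C(f)/2\ge\mathbb E_fZ_\pm .$$

The termwise comparisons in Lemma 1(b) now force $f=f^*$. Thus Lemmas 7–10 apply to every law in the mixture.

Since $a-q$ is negligible, $a^k=\Theta(q^k)$ for $k=O(\lambda)$, and the same holds for $b$. We have $h_f(k,l)\le0$ when $-K_-\le k,l<K_+$, so $H(f)=O(q^{K_+})$. Conversely,

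$$H(f)\ge h_f(K_++1,-1)=(1-q^2)f(0)f(K_++1)=\Omega(q^{K_+}).$$

Averaging over the mixture gives $K=\lambda\frac{1-q}{q(1+q)}+O(1)$. Lemma 9 now yields the estimates for $K_\pm$ and $N_\pm$.

The laws $f$ and $f_{a,b}$ are proportional on $[-K_-,K_+]$. Outside this interval both have exponentially decaying tails of mass $O(\delta)$. So their $\ell_1$ distance is $O(\delta)$, and their means differ by $O(K\delta)$. As $f$ has mean zero, we get $a-b=O(K\delta)$. This proves (a), and it also gives $\|f-f_0\|_1=O(K\delta)$.

For (b), part (a) implies that for all $k\ge0$,

$$T_{k+1}\ge aT_k-(aT_0-T_1),\qquad T_{k+1}\ge q^2aT_k-f(N_+-1)-f(N_+).$$

The last two masses are $O(\delta^2)$, since $N_+\ge4K-O(1)$. The same inequalities hold on the left with $b$.

Put $\xi=K^2\delta^2$, and let $\bar T_k$ be the mixture average of $(T_k+T_k')/2$. We have $a+b-2q=O(\xi)$ and $(a-q)(T_k-T'_k)=O(\xi)$. Averaging the inequalities therefore gives

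$$\bar T_{k+1}\ge\max\big(q\bar T_k-(q\bar T_0-\bar T_1),\ q^3\bar T_k\big)-O(\xi).$$

Also $\bar T_0+\bar T_1=1$. All tails are within $O(K\delta)$ of their averages, so (3) gives $\delta\ge\bar T_0^2-\bar T_1^2/q^2-O(\xi)$. It follows that

$$\bar T_1\ge t_1-O(\xi),\qquad q\bar T_0-\bar T_1\le\gamma+O(\xi).$$

The map in (2) is increasing and $q$-Lipschitz, so $\bar T_k\ge t_k-O(\xi)$ uniformly in $k\ge1$. Since $t_k\le q^k$,

$$D(\epsilon,\delta)\ge2\sum_{1\le k\le2K}\bar T_k\ge C(f_\delta)-O(K\xi).$$

Together with Lemma 5, this proves (b). □

## 4. COMPARISON OF MECHANISMS

### 4.1 Independent noise: proof of Theorem 3

The functional (4) is convex in $G$. We will replace a mixture by a single law by averaging its curves. For a curve $G$, put $J(u)=u-G(u)$ and

$$I_-(G)=\int_0^{1/2}\frac{u\,du}{J(u)},\qquad I_+(G)=\int_{1/2}^1\frac{(1-u)\,du}{J(u)} .$$

These functionals are also convex in $G$.

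**LEMMA 11.** *If an orbit of $G$ is a distribution function with $F(-1)\le\frac12\le F(0)$, then $|\mathbb EZ_\pm-I_\pm(G)|\le\frac12$.*

PROOF. Let $F(k-1)<u<F(k)$. We have $J(F(k))\ge f(k)$, with equality unless $F(k)=1$. Since $J$ is concave and nonnegative,

$$\frac{1-F(k)}{1-u}\le\frac{f(k)}{J(u)}\le\frac{F(k)}u .$$

Consequently,

$$2u-F(k)\le\frac{uf(k)}{J(u)}\le F(k)\qquad(u\le\tfrac12),$$

$$1-F(k)\le\frac{(1-u)f(k)}{J(u)}\le1+F(k)-2u\qquad(u\ge\tfrac12).$$

So the interval with index $k\le-1$ contributes between $F(k-1)$ and $F(k)$ to $I_-$. The interval with index $k\ge1$ contributes between $1-F(k)$ and $1-F(k-1)$ to $I_+$. The interval with index $0$ contributes between $0$ and $1/2$ to each. Compare these sums with $\mathbb EZ_-=\sum_{k\le-1}F(k)$ and $\mathbb EZ_+=\sum_{k\ge0}(1-F(k))$. □

Take a finite optimal mixture. Translate each law to have median zero, and reflect it with probability $1/2$. This preserves $H$ and makes the averages of $\mathbb EZ_+$ and $\mathbb EZ_-$ at most $D/2$.

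Let $\bar G=\mathbb E\,G_f$. By convexity and Lemmas 1 and 11,

$$\mathcal H(\bar G)\le\delta,\qquad I_\pm(\bar G)\le(D+1)/2 .$$

The orbit of $\bar G$ from $F(0)=1/2$ is a distribution function, because $\bar G$ has no fixed point in $(0,1)$. By the same two lemmas, its law is log-concave, with $H\le\delta$ and $\mathbb EZ_\pm\le D/2+1$. This proves Theorem 3. □

The shared random choice of a law cannot always be removed for free. By (3), a single feasible law has $\delta\ge1-C-C^2/(4q^2)$. As $\epsilon\to\infty$ with δ fixed, this forces $C\ge(2-o(1))q\sqrt{1-\delta}$. Mixing $f_0$ with the point mass at zero achieves the smaller value $(2+o(1))q(1-\delta)$.

### 4.2 A closed-form bound: proof of Theorem 4

Write $H_0$ for $H(f)$ evaluated at ε = 0. Let $\pi$ be the density of $Z+U$, where $U$ is independent and uniform on $[-1,1]$. Summing $h_f(k,l)$ over $k>l$ at ε = 0 gives

$$H_0\ge\sum_kf(k)^2+\sum_kf(k)f(k+1)=2\int\pi^2,$$

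with equality for log-concave $f$.

Take $L=4/(3H_0)$. By Cauchy–Schwarz,

$$L-\mathbb E|Z+U|\le\int(L-|x|)_+\pi(x)\,dx\le\sqrt{L^3H_0/3}=2L/3 .$$

We also have $\mathbb E|Z+U|=\mathbb E|Z|+f(0)/2$, and (3) gives $f(0)\le H_0$. Thus

$$C(f)\ge\frac4{9H_0}-\frac{H_0}2.\tag{12}$$

The distributions $f(k)f(l+1)$ and $f(k+1)f(l)$ are exchanged by swapping $k$ and $l$. So the (ε, H(f)) inequality holds between them in both directions. Adding it for an event to its reverse for the complement gives

$$(e^\epsilon+1)H_0\le e^\epsilon-1+2H(f).$$

Every feasible mixture therefore has $\mathbb EH_0\le\tau$. The right side of (12) is convex and decreasing, so Jensen's inequality proves the lower bound.

For the upper bound, let $L$ be a positive integer. The triangular law $(L-|k|)_+/L^2$ has

$$H_0=\frac4{3L}-\frac1{3L^3},\qquad C=\frac13\Big(L-\frac1L\Big).$$

Put $x=3\delta/4$, and mix two consecutive values $L\in\{n,n+1\}$ so that $\mathbb E(1/L)=x$. Then

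$$\mathbb EL=2n+1-n(n+1)x\le\frac1x+(\sqrt{n+1}-\sqrt n)^2\le\frac1x+x .$$

Hence $\mathbb EH_0\le\delta$ and $\mathbb EC\le4/(9\delta)$. □

### 4.3 Existing mechanisms

*Truncated geometric noise.* Let $f$ be $f_0$ conditioned on $|k|\le L$. Then $H(f)=2f(L)-f(L)^2$, and (7) gives $C(f)=C_0-2qw^0_Lf(L)$. So for fixed ε and δ → 0, every feasible truncation saves at most

$$\frac q{1-q}K\delta+O(\delta).$$

The leading term of the optimal saving in Theorem 2 is larger by the factor $1+e^{-\epsilon/2}$. Both savings are small in absolute terms when δ is small.

*The default parameters of [11].* At ε = δ = 0.05, Theorem 4 gives $D>5.98$. By the exact calibration in [3], independent Gaussian noise of standard deviation $s$ is (ε, δ)-DP here if and only if

$$\Phi(t/2-\epsilon/t)-e^\epsilon\Phi(-t/2-\epsilon/t)\le\delta,\qquad t=\sqrt2/s,$$

where Φ is the standard normal distribution function. For $s=8$ the left side is about $0.0495$. Lemma 2 applies to real noise as well, which gives the following comparison.

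| Mechanism at ε = δ = 0.05 | Limiting distortion per class |
|---|---|
| Independent geometric noise, δ unused | about 40 |
| Independent Gaussian noise, $s=8$ | less than 6.39 |
| Every DP mechanism, worst case | more than 5.98 |

With many classes, almost all of the possible improvement over Laplace-type noise therefore comes from using δ fully. Correlation and data-dependent scaling can add less than 7%. This is an asymptotic statement, and it does not contradict the few-class measurements in [11].

## 5. RELATED WORK

The problem, the neighbor relation and the distortion measure come from [11]. Dirichlet mechanisms were studied further by Gohari et al. [9].

The closest exact result is that of Padakandla, Kumar and Szpankowski [13]. They determine the optimal L1 distortion of a sanitized histogram under pure privacy, for a fixed number of classes and large databases. We treat δ > 0, at the price of letting the number of classes grow. We make no claim of novelty for the pure case in Lemma 6.

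For a single number, the geometric mechanism is optimal for a count under pure privacy [8], and truncated Laplace noise is asymptotically optimal in high-privacy regimes [6]. Geng and Viswanath [7] consider additive vector noise that must hide every shift in an L1 ball. They show that uniform noise is asymptotically optimal at ε = 0, and they obtain constant-factor bounds as (ε, δ) → (0, 0). Their uniform noise for sensitivity two costs $1/(2\delta)$ per class, against $4/(9\delta)$ here.

Noise with more than one decay regime has been proposed before. Examples are the piecewise Laplace and geometric laws of [15] and the Laplace–Gaussian hybrid of [12]. What is new in Theorem 2 is that optimality forces such a shape, with specific rates and transition points.

Several of our tools are borrowed. Lemma 1 adapts the canonical noise of Awan and Vadhan [2] and its stochastic minimality, proved by Awan and Ramasethu [1]. Lemma 3 is the classical argument of averaging over translations. Lemma 4 uses the sampling comparison behind the finite de Finetti theorem [4]. The extremal inequality in Section 4.2 is the first-moment analogue of one of Hodges and Lehmann [10].

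## 6. CONCLUSION

We characterized the least distortion for publishing class ratios under (ε, δ) label privacy, in the limit of many classes and large counts. For each ε > 0 and sufficiently small δ, the optimal noise has two geometric rates on each side and a finite support. For all privacy parameters, independent noise comes within two counts per class of the optimum.

Our threshold $\delta_0(\epsilon)$ is not explicit, and we have not determined the exact optimal shape above it. The exact optimum for a fixed small number of classes with δ > 0 also remains outside our results.
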